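\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\M}{\mathbf M}
\newcommand{\Q}{\mathbf Q}
\newcommand{\T}{\mathbf T}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Id}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ee}{\mathbf e}
\newcommand{\col}{\mathbf a}
\newcommand{\w}{\boldsymbol\omega}
\newcommand{\om}{\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\mathcal P}
\newcommand{\supp}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

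\begin{document}

\title{Cheap dependencies in sparse real matrices\\ and the limits of weighted sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in any real $n\times N$ matrix with at most $d$ nonzeros per column, all but $nN^{\e}$ columns are linear combinations of other columns with coefficients of $\ell_1$ norm at most $\exp(O_{d,\e}((\log\log N)^{d-1}))$. Nothing is assumed about the positions of the nonzeros, their sizes, or the conditioning of the matrix. Consequently, a matrix of bounded column sparsity that is chosen before the weights needs $N^{1-o(1)}$ rows for stable weighted sparse recovery with polynomially large weights, whatever the decoder. For bounded weights, expanders of constant degree do compress polynomially. The theorem also gives a lower bound for linear data structures with arbitrary real coefficients. In that model, halfspace range counting on $m$ points of $\RR^r$ in constant query time requires space $m^{r-o(1)}$, essentially the space needed to store every answer.
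\end{abstract}

\section{Introduction}\label{sec:intro}

In weighted sparse recovery \cite{RW,BW} a signal $\x\in\RR^N$ is estimated from $\A\x$, where $\A\in\RR^{n\times N}$, with the help of weights $\om_i\ge1$ that express prior knowledge about its support. In the absence of noise the usual decoder is
\begin{equation}\label{eqn:wl1}\tag{WL1}
\min_{\z\in\RR^N}\ \sum_{i=1}^N\om_i|z_i|\quad\text{subject to}\quad \A\z=\A\x .
\end{equation}
A single Gaussian matrix with $O(s\log N)$ rows recovers weighted $s$-sparse signals for all weights at once, so the prior can be chosen after the data have been collected. Bah \cite{Bah} sought the same from sparse matrices, which are cheaper to store and to apply. His Theorem 3.1 asserts that lossless expanders, which are known to work without weights \cite{BGIKS}, satisfy the weighted null space property for all weights. One step of that proof fails for large weights (Remark \ref{rem:bah}), and this leaves the underlying question. Can \emph{some} sparse matrix serve all weights?

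The question concerns linear dependencies. If one column is a combination of the others with coefficients of $\ell_1$ norm $\Lambda$, then \eqref{eqn:wl1} fails as soon as that column weighs more than $\Lambda$ times as much as the others. For the incidence matrix of a graph, such a dependency is supplied by a short cycle. The Moore bound gives a cycle of length $O(1/\e)$ among $n^{1+\e}$ edges, a fact that underlies graph spanners \cite{ADDJS}. With more nonzeros per column, every dependency may involve polynomially many columns, as it does in an expander. A dependency of small $\ell_1$ norm must then cancel many small terms exactly. This is hard to arrange when the matrix can have arbitrarily small singular values.

Earlier results avoid this difficulty through assumptions on the matrix. Nelson and Nguyen \cite{NN} bound the sparsity of incoherent and restricted isometry matrices, but neither property follows from a condition on the null space. Guruswami, Manohar and Mosheiff \cite{GMM}, addressing a question from \cite{GLW}, find compressible vectors in the null space of a \emph{random} sparse matrix, using a bound on its least singular value. Recent lower bounds for sparse subspace injections \cite{HRT,BBGMSW} assume that the supports of the columns rarely overlap much. For arbitrary matrices, the general tool known to us is cell sampling \cite{PTW,LNN}, which retains a few rows and the columns supported on them. It gives only constant lower bounds on the column sparsity when $n$ exceeds the information-theoretic minimum by a power of $N$. The same limitation is a well-known obstacle in lower bounds for linear data structures \cite{DGW}.

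We answer the question negatively for bounded or slowly growing column sparsity, with no further assumption on the matrix. Table \ref{tab:rates} summarizes the outcome.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Matrix} & \textbf{Nonzeros per column} & \textbf{Weights served} & \textbf{Rows}\\
\hline
Gaussian & $n$ & all & $O(s\log N)$ suffice\\
Expander & $O(1)$ & bounded & $s^2$ suffice\\
Any real matrix & $O(1)$ & all up to $\sqrt s$ & $N^{1-o(1)}$ needed\\
\hline
\end{tabular}
\caption{\small Stable recovery with one matrix for a whole class of weights, when $s=N^{\delta}$ and $0<\delta<1/2$ is fixed. The last line is new.}
\label{tab:rates}
\end{table}

\paragraph{Contributions:}
\begin{enumerate}
\item An analogue of the Moore bound for all real matrices with $d$ nonzeros per column, in which the $\ell_1$ norm of a dependency replaces the length of a cycle; see Theorem \ref{thm:main}.
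\item A lower bound for weighted sparse recovery, for every decoder, when the matrix is chosen before the weights. With $N^{1-\e}$ rows and polynomially large weights, some column must have more than $\frac13(\log\log N)^{1/3}$ nonzeros; see Theorem \ref{thm:weighted} and Corollary \ref{cor:rows}. The same bound holds for $\ell_p/\ell_1$ recovery of polynomial order, for every $p>1$.
\item The optimal space exponent for halfspace range counting in constant query time, in the linear model with arbitrary real coefficients; see Theorem \ref{thm:range}.
\end{enumerate}
Our bounds do not reach column sparsity of order $\log N$, which is the degree of expanders with the optimal number of rows.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& definitions}

Logarithms are natural and $[N]=\{1,\dots,N\}$. The columns of $\A$ are $\col_1,\dots,\col_N$, and $\A$ is \emph{$d$-sparse} if each column has at most $d$ nonzeros. The standard basis vectors are $\ee_j$, and $\circ$ is the entrywise product. The vector $\x_\supp$ agrees with $\x$ on $\supp$ and vanishes elsewhere. For a matrix $\X$, we write $|\X|$ for the matrix of absolute values of its entries and $\|\X\|_F$ for its Frobenius norm.

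For a nonempty $\Omega\subseteq[N]$, the average $\EE_\Omega$ and the spaces $L^p(\Omega)$ refer to the uniform probability measure on $\Omega$. The norms $\|\cdot\|_p$ are the usual unnormalized ones. If $\PP$ is a partition of $[N]$, then $\PP(j)$ is the cell containing $j$, and the entropy of $\PP$ is
\[
H(\PP)=\frac1N\sum_{j=1}^N\log\frac{N}{|\PP(j)|}.
\]

For $N\ge2$, $d\ge1$ and $0<\e<1$ we put
\begin{equation}\label{eqn:Lambda}
\Lambda=\Lambda(N,d,\e)=\exp\Big((2^d/\e)^{15d^2}\,(\log\log 16N)^{d-1}\Big).
\end{equation}
This is nondecreasing in $N$. Taking logarithms twice and using $\frac{15}{27}\log2<\frac12$, we get
\begin{equation}\label{eqn:small}
\Lambda\le e^{\sqrt{\log N}}\qquad\text{if } d\le\tfrac13(\log\log N)^{1/3}\text{ and }N\ge N_0(\e).
\end{equation}

\subsection{Weighted sparsity}

Following \cite{RW}, for weights $\om_i\ge1$ let
\[
\|\x\|_{\om,1}=\sum_i\om_i|x_i|,\qquad \om(\supp)=\sum_{i\in\supp}\om_i^2,\qquad
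\sigma_s(\x)_{\om,1}=\min_{\om(\supp)\le s}\|\x-\x_\supp\|_{\om,1}.
\]
A signal is \emph{weighted $s$-sparse} if $\sigma_s(\x)_{\om,1}=0$.

\begin{definition}\label{def:stable}
The matrix $\A$ allows \emph{$(\w,s,C)$-stable recovery} if there is a map $\Delta:\RR^n\to\RR^N$ such that
\[
\|\Delta(\A\x)-\x\|_{\om,1}\le C\,\sigma_s(\x)_{\om,1}\qquad\text{for all }\x\in\RR^N .
\]
\end{definition}

The decoder $\Delta$ may depend on $\w$ and need not be efficient. No robustness to noise is required. The weighted null space property with constant $\rho<1$ implies stable recovery by \eqref{eqn:wl1} with $C=2(1+\rho)/(1-\rho)$ \cite{RW,Bah}.

\section{Theoretical results}\label{sec:results}

We first prove the theorem on dependencies. We then derive lower bounds on the number of measurements and discuss their consequences.

\subsection{Cheap dependencies}\label{sec:dep}

\begin{theorem}\label{thm:main}
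Let $\A\in\RR^{n\times N}$ be $d$-sparse, with $N\ge2$, and let $0<\e<1$. For all indices $j$, with fewer than $nN^\e$ exceptions, there are real numbers $z_i$ such that
\[
\col_j=\sum_{i\ne j}z_i\col_i\qquad\text{and}\qquad\sum_{i\neq j}|z_i|\le\Lambda(N,d,\e).
\]
\end{theorem}

The proof splits the rows and rescales the columns until the projection onto the null space has columns of small $\ell_1$ norm. For weighted graphs, a localization property of this kind was proved by Schild, Rao and Srivastava \cite{SRS}. Our splitting is an entropy version of expander decomposition \cite{KVV}, and our rescaling is modelled on the coherence-reducing reweighting of Cohen et al.\ \cite{CLMMPS}.

The step that removes the dependence on conditioning is Lemma \ref{lem:trace}. It bounds the spectrum of an alternating sum of projections in terms of the sums for proper subfamilies, in the manner of Faddeev's equations in scattering theory \cite{Fad}. In contrast to decompositions such as that of \cite{DJ}, it needs no hypothesis on the angles between the subspaces.

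\begin{proof}
It suffices to prove the following statement:
\begin{equation}\label{eqn:goal}
\text{if } n\le N^{1-\e},\text{ then some nonzero }\vv\in\ker\A\text{ has }\|\vv\|_1\le\Lambda\|\vv\|_\infty .
\end{equation}
Indeed, if there were $N'\ge nN^\e$ exceptional columns, then $n\le(N')^{1-\e}$. Applying \eqref{eqn:goal} to these columns would show that one of them is not exceptional.

If $N<(8d)^{4/\e}$, then $N\le\Lambda$ and every nonzero vector in $\ker\A$ satisfies \eqref{eqn:goal}. So assume $N\ge(8d)^{4/\e}$, and set
\begin{equation}\label{eqn:params}
\gamma=\frac{\e}{2^{d+4}},\qquad \beta=\frac{\gamma}{8d},\qquad h=\lceil\beta^{-d}\log\log16N\rceil,\qquad\kappa=40h .
\end{equation}
Note that $\beta\le2^{-8}$.

\medskip\noindent\emph{Step 1: splitting the rows.}
Write
\[
\col_j=\sum_{t=1}^d b_t(j)\,\ee_{r_t(j)},
\]
where $r_t(j)\in[n]$ and the vectors $\mathbf b_t=(b_t(j))_j\in\RR^N$ may have zero entries. Let $\mathcal R_t$ be the partition of $[N]$ into the level sets of $r_t$. It has at most $n$ cells. If $\PP_t$ refines $\mathcal R_t$ for each $t$, then
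\begin{equation}\label{eqn:kernel}
\langle(\mathbf b_t)_\Omega,\vv\rangle=0\ \text{ for all }t\in[d],\ \Omega\in\PP_t
\qquad\Longrightarrow\qquad\A\vv=0 .
\end{equation}
For a nonempty $J\subseteq[d]$, let $\PP_J$ be the finest partition that is coarser than every $\PP_t$ with $t\in J$.

\begin{lemma}\label{lem:split}
The refinements $\PP_t$ can be chosen with the following properties.
\begin{enumerate}
\item[(a)] At least $3N/4$ indices $j$ satisfy $|\PP_t(j)|\ge8d$ for all $t$.
\item[(b)] Let $I,J\subseteq[d]$ be nonempty and let $\Omega\in\PP_{I\cup J}$. Let $F,G\ge0$ be functions on $\Omega$ that are constant on the cells of $\PP_I$ and of $\PP_J$ respectively. Then, with $1/p_0=1/2+\beta$,
\[
\EE_\Omega FG\le(2e/\beta)^2\,\|F\|_{L^{p_0}(\Omega)}\|G\|_{L^{p_0}(\Omega)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the refinements to minimize
\begin{equation}\label{eqn:potential}
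\sum_{t=1}^dH(\PP_t)-\gamma\sum_{\emptyset\ne J\subseteq[d]}H(\PP_J).
\end{equation}

(a) Comparison with the choice $\PP_t=\mathcal R_t$ gives
\[
\frac1N\sum_{j=1}^N\sum_{t=1}^d\log\frac{|\mathcal R_t(j)|}{|\PP_t(j)|}\le\gamma2^d\log N=\frac{\e}{16}\log N .
\]
All terms are nonnegative. By Markov's inequality, all but at most $N/8$ indices satisfy $|\PP_t(j)|\ge N^{-\e/2}|\mathcal R_t(j)|$ for all $t$. Since $n\le N^{1-\e}$, all but at most $N/8$ indices satisfy $|\mathcal R_t(j)|\ge N^\e/(8d)$ for all $t$. Finally, $N^{\e/2}/(8d)\ge8d$.

(b) Let $K=I\cup J$ and let $\mu$ be the uniform probability measure on $\Omega$. Let $\mathcal X\subseteq\Omega$ be a union of cells of $\PP_I$ and $\mathcal Y\subseteq\Omega$ a union of cells of $\PP_J$. Suppose that $\supp=\mathcal X\cap\mathcal Y$ is nonempty. For every $t\in K$, split each cell of $\PP_t$ into its parts inside and outside $\supp$.

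None of the entropies in \eqref{eqn:potential} decreases. The new $\PP_K$ separates $\supp$ from $\Omega\setminus\supp$, so its entropy increases by at least
\[
\frac{|\Omega|}N\,\mu(\supp)\log\frac1{\mu(\supp)} .
\]
The binary entropy function is concave and is at most $x\log(e/x)$ at $x$. For $t\in I$, the set $\mathcal X\supseteq\supp$ is a union of cells of $\PP_t$, so $H(\PP_t)$ increases by at most
\[
\frac{|\Omega|}N\,\mu(\supp)\log\frac{e\mu(\mathcal X)}{\mu(\supp)} .
\]
The same holds for $t\in J$ with $\mathcal Y$ in place of $\mathcal X$. Minimality therefore implies
\[
\gamma\log\frac1{\mu(\supp)}\le d\log\frac{e^2\mu(\mathcal X)\mu(\mathcal Y)}{\mu(\supp)^2}.
\]
Thus $\mu(\supp)^{2-8\beta}\le e^2\mu(\mathcal X)\mu(\mathcal Y)$, and so
\begin{equation}\label{eqn:sets}
\mu(\mathcal X\cap\mathcal Y)\le e^2\big(\mu(\mathcal X)\mu(\mathcal Y)\big)^{1/2+2\beta}.
\end{equation}
If $\|F\|_{L^{p_0}(\Omega)}=1$, then Markov's inequality gives
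\[
\int_0^\infty\mu(F>x)^{1/2+2\beta}\,dx\le1+\int_1^\infty x^{-1-\beta}\,dx\le\frac2\beta,
\]
and likewise for $G$. Integrating \eqref{eqn:sets} over the level sets of $F$ and $G$ proves (b).
\end{proof}

These partitions are now fixed for the rest of the proof.

\medskip\noindent\emph{Step 2: norms that measure smoothing.}
Let $J\subseteq[d]$ be nonempty, and let $\X$ be an $N\times N$ matrix that is block diagonal with respect to $\PP_J$. Define $[\X]_J$ as the largest, over $\Omega\in\PP_J$, of the two operator norms of
\[
|\X|:L^\infty(\Omega)\to L^\infty(\Omega)\qquad\text{and}\qquad|\X|:L^p(\Omega)\to L^{p'}(\Omega),
\]
where $1/p=1/2+\beta^{|J|}$ and $1/p'=1/2-\beta^{|J|}$. The second norm can only decrease if $\beta^{|J|}$ is replaced by a smaller nonnegative number. The quantity $[\X]_J$ is a norm and is monotone in $|\X|$. It has two more elementary properties.
\begin{enumerate}
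\item[(N1)] If the entries of $\X$ on each cell $\Omega$ are at most $c/|\Omega|$ in absolute value, then $[\X]_J\le c$.
\item[(N2)] If $\Y$ is symmetric and block diagonal with respect to $\PP_J$, and $|\Y|$ has row sums at most $c$, then $[\X\Y]_J\le c[\X]_J$. This is because $|\Y|$ has norm at most $c$ on every $L^q(\Omega)$.
\end{enumerate}

\begin{lemma}\label{lem:smooth}
Let $K\subseteq[d]$ be nonempty.
\begin{enumerate}
\item[(a)] Let $I,J$ be proper subsets of $K$ with $I\cup J=K$. If $\X$ and $\Y$ are symmetric and block diagonal with respect to $\PP_I$ and $\PP_J$ respectively, then $[\X\Y]_K\le2[\X]_I[\Y]_J$.
\item[(b)] If $[\X_i]_K\le1$ for $1\le i\le h$, then the block of $\X_1\cdots\X_h$ on any cell of $\PP_K$ has Frobenius norm at most $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Normalize so that $[\X]_I=[\Y]_J=1$, and fix $\Omega\in\PP_K$. The bound on $L^\infty(\Omega)$ is immediate. Put
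\[
b=\beta^{|K|-1},\qquad\frac1p=\frac12+b,\qquad\frac1{p'}=\frac12-b,\qquad\frac1q=\frac12+2b\beta .
\]
Let $f,g\ge0$ have norm one in $L^q(\Omega)$, and write $\tilde f=|\X|f$ and $\tilde g=|\Y|g$. Since $2b\beta\ge\beta^{|K|}$ and $|\X|$ is symmetric, it suffices by duality to show that $\EE_\Omega\tilde f\tilde g\le2$.

Define $F(j)=\|f\|_{L^p(\PP_I(j))}$ and $G(j)=\|g\|_{L^p(\PP_J(j))}$. As $q\ge p$, we have $\EE_\Omega F^q\le1$ and $\EE_\Omega G^q\le1$. On each cell of $\PP_I$ the average of $\tilde f^{p'}$ is at most $F^{p'}$, and similarly for $\tilde g$. Hence
\[
\EE_\Omega\,\tilde f^{p'}F^{q-p'}\le1,\qquad\EE_\Omega\,\tilde g^{p'}G^{q-p'}\le1,
\]
where the integrands are taken to be zero on cells where $F$ or $G$, respectively, vanishes. Since $1-q/p'=2bq/p_0$, we can write
\[
\tilde f\tilde g=\big(\tilde f^{p'}F^{q-p'}\big)^{1/p'}\big(\tilde g^{p'}G^{q-p'}\big)^{1/p'}\big(F^{q/p_0}G^{q/p_0}\big)^{2b}.
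\]
The three outer exponents sum to one. H\"older's inequality and Lemma \ref{lem:split}(b) give
\[
\EE_\Omega\tilde f\tilde g\le(2e/\beta)^{4b}\le(2e/\beta)^{4\beta}\le2 .
\]

(b) Let $b=\beta^d$. By Riesz--Thorin interpolation, each $|\X_i|$ is a contraction from $L^q(\Omega)$ to $L^{q(1+2b)/(1-2b)}(\Omega)$ for every $q\ge2$. As $(1+2b)/(1-2b)\ge e^b$, the product is a contraction from $L^2(\Omega)$ to $L^q(\Omega)$ with $q=2e^{bh}\ge\log N$. Its norm from $L^2(\Omega)$ to $L^\infty(\Omega)$ is then at most $|\Omega|^{1/q}\le e$. This says that each row of the block has Euclidean norm at most $e|\Omega|^{-1/2}$.
\end{proof}

\medskip\noindent\emph{Step 3: a trace inequality for arbitrary subspaces.}
Let $V_1,\dots,V_d$ be subspaces of a finite-dimensional Euclidean space. For $J\subseteq[d]$ put $V_J=\sum_{t\in J}V_t$, and let $\Q_J$ be the orthogonal projection onto $V_J^\perp$. Define the symmetric matrices
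\begin{equation}\label{eqn:mobius}
\M_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Q_I,\qquad\text{so that}\qquad\Q_J=\sum_{I\subseteq J}\M_I .
\end{equation}
Then $\M_\emptyset=\Id$, and $-\M_{\{t\}}$ is the projection onto $V_t$. If $J\ne\emptyset$, the signs in \eqref{eqn:mobius} sum to zero, so $\M_J$ vanishes on $V_J^\perp$ and has range in $V_J$.

\begin{lemma}\label{lem:trace}
Let $K\subseteq[d]$ with $|K|\ge2$. Let $\mathcal F$ be the family of nonempty proper subsets of $K$, and for $I,J\in\mathcal F$ write $I\sim J$ if $I\cup J=K$. Put
\[
\T=\Id+\sum_{I\in\mathcal F}\M_I=\Q_K-\M_K .
\]
Then
\begin{equation}\label{eqn:connected}
\T\M_J=\sum_{I:\,I\sim J}\M_I\M_J\qquad(J\in\mathcal F),
\end{equation}
and
\begin{equation}\label{eqn:trace}
\big(\tr\M_K^{4h}\big)^{1/2}\le2^{d(2h+1)}\max_{J_1\sim J_2\sim\dots\sim J_{2h}}\|\M_{J_1}\M_{J_2}\cdots\M_{J_{2h}}\|_F .
\end{equation}
\end{lemma}

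\begin{proof}
Fix $J\in\mathcal F$. For $J\subseteq E\subseteq K$ let $\mathbf D_E=\sum_{I:\,I\cup J=E}\M_I\M_J$, where $I$ ranges over all subsets of $K$. Then
\[
\sum_{E':\,J\subseteq E'\subseteq E}\mathbf D_{E'}=\Q_E\M_J=0,
\]
because the range of $\M_J$ lies in $V_E$. By induction on $|E|$, every $\mathbf D_E$ is zero. In the expansion $\T\M_J=\sum_{I\subsetneq K}\M_I\M_J$, the terms with $I\cup J\ne K$ therefore cancel. This proves \eqref{eqn:connected}.

Now consider tuples $\mathbf y=(\mathbf y_J)_{J\in\mathcal F}$ of vectors, and define linear maps
\[
\boldsymbol\Sigma\mathbf y=\sum_{J\in\mathcal F}\M_J\mathbf y_J,\qquad(\mathbf Z\mathbf y)_I=\sum_{J:\,J\sim I}\M_J\mathbf y_J .
\]
The range of $\boldsymbol\Sigma$ is $V_K$, since $\mathcal F$ contains the singletons of $K$. By \eqref{eqn:connected}, $\T\boldsymbol\Sigma=\boldsymbol\Sigma\mathbf Z$. So $\ker\boldsymbol\Sigma$ is invariant under $\mathbf Z$, and the map that $\mathbf Z$ induces on the quotient is similar to the restriction of $\T$ to $V_K$. On $V_K$ we have $\T=-\M_K$. Hence the nonzero eigenvalues of $-\M_K$, counted with multiplicity, occur among those of $\mathbf Z$. It does not matter here how badly $\boldsymbol\Sigma$ is conditioned.

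By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Thus $\tr\M_K^{4h}\le\|\mathbf Z^{2h}\|_F^2$. The blocks of $\mathbf Z^{2h}$ contain one term $\M_{J_1}\cdots\M_{J_{2h}}$ for each chain $I\sim J_1\sim\dots\sim J_{2h}$. There are at most $2^{d(2h+1)}$ chains, which gives \eqref{eqn:trace}.
\end{proof}

\medskip\noindent\emph{Step 4: small diagonals imply localization.}
For a column scaling $\uu\in[0,1]^N$, apply Step 3 to the subspaces
\[
V_t(\uu)=\operatorname{span}\{\uu\circ(\mathbf b_t)_\Omega:\ \Omega\in\PP_t\}.
\]
The resulting matrix $\M_J$ is block diagonal with respect to $\PP_J$. Define the \emph{score} of an index $j$ by
\begin{equation}\label{eqn:score}
\psi_j(\uu)=\max_{\emptyset\ne J\subseteq[d]}\Big(|\PP_J(j)|\,(\M_J^{4h})_{jj}\Big)^{1/\kappa^{|J|-1}} .
\end{equation}

\begin{lemma}\label{lem:induct}
Let $B\ge2^{d+2}$ and $B_\ell=B^{\kappa^{\ell-1}}$. If $\psi_j(\uu)\le B$ for all $j$, then $[\M_J]_J\le2B_{|J|}$ for all nonempty $J$, and
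\begin{equation}\label{eqn:mean}
\frac1N\sum_{j=1}^N\psi_j(\uu)\le2^d\sqrt B .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\M_K^{4h}$ is positive semidefinite, so the hypothesis bounds all its entries on a cell $\Omega\in\PP_K$ by $B_{|K|}/|\Omega|$ in absolute value. By (N1),
\begin{equation}\label{eqn:power}
[\M_K^{4h}]_K\le B_{|K|}.
\end{equation}
Write $\tr_\Omega$ for the trace of the block on $\Omega$. We prove by induction on $\ell=|K|$ that
\begin{equation}\label{eqn:claim}
[\M_K]_K\le2B_\ell\qquad\text{and}\qquad\tr_\Omega\M_K^{4h}\le\sqrt{B_\ell}\quad\text{for all }\Omega\in\PP_K .
\end{equation}
If $\ell=1$, then $-\M_K=\M_K^{4h}$ is a projection of rank at most one on each cell, and \eqref{eqn:claim} follows from \eqref{eqn:power}.

Let $\ell\ge2$ and $L=2B_{\ell-1}$. Then $L\ge2^{d+3}$ and $L^{10h}\le B_{\ell-1}^{20h}=\sqrt{B_\ell}$. By Lemma \ref{lem:smooth}(a) and the induction hypothesis,
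\begin{equation}\label{eqn:pair}
[\M_I\M_J]_K\le2L^2\qquad\text{whenever }I\sim J .
\end{equation}
Fix $\Omega\in\PP_K$ and apply \eqref{eqn:trace} in $\RR^\Omega$. Group the $2h$ factors into $h$ consecutive pairs. Then \eqref{eqn:pair} and Lemma \ref{lem:smooth}(b) give
\[
\big(\tr_\Omega\M_K^{4h}\big)^{1/2}\le2^{d(2h+1)}\,e\,(2L^2)^h\le L^{5h}.
\]
This proves the second half of \eqref{eqn:claim}.

For the first half, $\Q_K\M_K=\M_K\Q_K=0$ gives $\T^{4h}=\Q_K+\M_K^{4h}$. Subtract $\T=\Q_K-\M_K$ and use \eqref{eqn:connected} to obtain
\[
\M_K+\M_K^{4h}=\T(\T-\Id)\sum_{i=0}^{4h-2}\T^i=\Big(\sum_{(I,J):\,I\sim J}\M_I\M_J\Big)\sum_{i=0}^{4h-2}\T^i .
\]
The matrix $\T$ is symmetric, and $|\T|$ has row sums at most $2^dL$. By (N2), \eqref{eqn:power} and \eqref{eqn:pair},
\[
[\M_K]_K\le B_\ell+4^d\cdot2L^2\cdot2(2^dL)^{4h-2}\le B_\ell+L^{8h}\le2B_\ell .
\]
This completes the induction.

The average over $j$ of $|\PP_J(j)|(\M_J^{4h})_{jj}$ equals $\sum_{\Omega\in\PP_J}\frac{|\Omega|}N\tr_\Omega\M_J^{4h}$, which is at most $\sqrt{B_{|J|}}$. By Jensen's inequality, each term of the maximum in \eqref{eqn:score} has average at most $\sqrt B$. Summing over $J$ proves \eqref{eqn:mean}.
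\end{proof}

\medskip\noindent\emph{Step 5: choosing the scaling.}
The bound \eqref{eqn:mean} on the average score is much smaller than the assumed bound on the largest score. We use this gap to lower all large scores while leaving half of the columns untouched.

\begin{lemma}\label{lem:scale}
Let $B_*=4^{d+5}$. There is $\uu\in[0,1]^N$ such that $\psi_j(\uu)\le2B_*$ for all $j$, and $u_j=1$ for at least $N/2$ indices $j$.
\end{lemma}

\begin{proof}
Each $\M_J$ has spectral norm at most $2^d$, so the scores have a finite upper bound $R$ that does not depend on $\uu$. We have $V_J(\uu)=\uu\circ V_J(\mathbf 1)$, so the scores are continuous on $(0,1]^N$. For each integer $\nu\ge1$, Brouwer's fixed point theorem on $[e^{-\nu R},1]^N$ gives a vector $\uu^\nu$ with
\begin{equation}\label{eqn:fixed}
u^\nu_j=\exp\big(-\nu\max\{\psi_j(\uu^\nu)-B_*,0\}\big)\qquad(j\in[N]).
\end{equation}
Pass to a subsequence along which each $\psi_j(\uu^\nu)$ converges, and call the limit $\psi_j^\infty$.

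Fix $B\ge B_*$ and let $\supp=\{j:\psi_j^\infty\le B\}$. If $j\in\supp$ and $i\notin\supp$, then $u_i^\nu/u_j^\nu\to0$ by \eqref{eqn:fixed}. By Lemma \ref{lem:decouple} in the Appendix, the projection onto $V_J(\uu^\nu)$ is then the sum of the projection onto $V_J(\uu^\nu_\supp)$, a matrix supported on $\supp^c\times\supp^c$, and a matrix tending to zero. The first of these three is supported on $\supp\times\supp$. Taking alternating sums and powers, we find
\[
\psi_j(\uu^\nu_\supp)\to\psi_j^\infty\quad(j\in\supp),\qquad\psi_j(\uu^\nu_\supp)=0\quad(j\notin\supp).
\]
In particular, all scores of $\uu^\nu_\supp$ are at most $2B$ for large $\nu$. Applying \eqref{eqn:mean} with $2B$ and passing to the limit gives $\sum_{j\in\supp}\psi^\infty_j\le2^d\sqrt{2B}\,N$. Hence
\[
\big|\{j:B/2<\psi_j^\infty\le B\}\big|\le2^{d+3/2}B^{-1/2}N .
\]
Summing over $B=B_*,2B_*,4B_*,\dots$ shows that at most $N/2$ indices have $\psi_j^\infty>B_*/2$. For every other index, $u_j^\nu=1$ when $\nu$ is large. So $\uu=\uu^\nu_\supp$, with $B=B_*$ and $\nu$ large, has the required properties.
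\end{proof}

\medskip\noindent\emph{Step 6: the dependency.}
Take $\uu$ from Lemma \ref{lem:scale} and let $\Q=\Q_{[d]}$. By \eqref{eqn:mobius} and Lemma \ref{lem:induct},
\begin{equation}\label{eqn:local}
\|\Q\ee_j\|_1\le2^{d+1}(2B_*)^{\kappa^{d-1}}\qquad\text{for all }j .
\end{equation}
Let $\mathcal G$ be the set of indices that have $u_j=1$ and satisfy Lemma \ref{lem:split}(a). Then $|\mathcal G|\ge N/4$. For each $t$, at most $N/(8d)$ cells of $\PP_t$ meet $\mathcal G$. So the vectors in the range of $\Q$ that are supported on $\mathcal G$ form a space of dimension at least $|\mathcal G|-N/8\ge|\mathcal G|/2$. Since $\Q$ dominates the projection onto this space, $\sum_{j\in\mathcal G}\Q_{jj}\ge|\mathcal G|/2$. Choose $j\in\mathcal G$ with $\Q_{jj}\ge1/2$.

The vector $\vv=\uu\circ\Q\ee_j$ lies in $\ker\A$ by \eqref{eqn:kernel}. It has $v_j\ge1/2$ and $\|\vv\|_1\le\|\Q\ee_j\|_1$. By \eqref{eqn:local},
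\[
\log\big(\|\vv\|_1/\|\vv\|_\infty\big)\le(3d+13)\,\kappa^{d-1}.
\]
Put $D=2^d/\e\ge2$. From \eqref{eqn:params} we have $1/\beta\le D^8$ and $\kappa\le D^{15d}\log\log16N$. Also $3d+13\le D^{15d}$. The right-hand side above is therefore at most $\log\Lambda$, which proves \eqref{eqn:goal}.
\end{proof}

The columns used in the dependency can be drawn at random.

\begin{corollary}\label{cor:random}
Let $\A$ and $\e$ be as in Theorem \ref{thm:main}, and let $1\le M<N$. Choose a set $\mathcal T\subset[N]$ of size $M$ and then an index $j\notin\mathcal T$, both uniformly at random. With probability at least $1-nN^\e/M$, there is $\z$ supported on $\mathcal T$ with $\A\z=\col_j$ and $\|\z\|_1\le\Lambda$.
\end{corollary}

\begin{proof}
Conditionally on the set $\mathcal T\cup\{j\}$, the index $j$ is uniform in that set. Apply Theorem \ref{thm:main} to these $M+1$ columns.
\end{proof}

\begin{remark}
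This gives spanners for sparse vectors. With $M=\lceil2nN^\e\rceil$, some set of at most $M$ columns represents at least half of the others with coefficients of $\ell_1$ norm at most $\Lambda$. Repeating the argument on the columns that remain, we obtain $O(nN^\e\log N)$ columns that represent every column in this way.
\end{remark}

\subsection{Sample complexity}\label{sec:sample}

The next theorem allows the matrix to be random, and to depend on the values of the weights. Only their order is chosen afterwards.

\begin{theorem}\label{thm:weighted}
Let $1\le w_1\le\dots\le w_N$, let $s\ge w_N^2$, and let $0<\e<1$. Suppose that $w_N>\Lambda w_M$ for some $M<N$. Let $\A$ be drawn from any distribution on $d$-sparse real $n\times N$ matrices. Then there are a rearrangement $\w$ of $(w_1,\dots,w_N)$ and an index $j$, depending on $\A$ only through its distribution, such that the following hold with probability at least $1-nN^\e/M$.
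\begin{enumerate}
\item[(a)] The weighted $s$-sparse signal $\x=\ee_j$ is not a solution of \eqref{eqn:wl1}.
\item[(b)] If $\A$ allows $(\w,s,C)$-stable recovery, then $C\ge w_N/(\Lambda w_M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rearrange the weights uniformly at random. Let $\mathcal T$ be the set of positions of $w_1,\dots,w_M$, and let $j$ be the position of $w_N$. By Corollary \ref{cor:random} and averaging, there is a fixed rearrangement for which, with the stated probability over $\A$, some $\z$ satisfies
\[
\A\z=\A\ee_j,\qquad z_j=0,\qquad\|\z\|_{\om,1}\le\Lambda w_M<w_N=\|\ee_j\|_{\om,1}.
\]
This gives (a). A decoder $\Delta$ as in Definition \ref{def:stable} must satisfy $\Delta(\A\ee_j)=\ee_j$. Applying its guarantee to the signal $\z$ gives
\[
w_N\le\|\ee_j-\z\|_{\om,1}\le C\sigma_s(\z)_{\om,1}\le C\Lambda w_M,
\]
which is (b).
\end{proof}

\begin{corollary}\label{cor:rows}
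Fix $\e,\delta\in(0,1)$ and let $N\ge N_0(\e,\delta)$. Let $\A\in\RR^{n\times N}$ be $d$-sparse, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\A$ allows $(\w,s,C)$-stable recovery for every $\w\in[1,W]^N$, where $C\ge1$, $W\ge CN^\delta$ and $s\ge W^2$.
\item[(b)] Some map $\Delta$ satisfies $\|\Delta(\A\x)-\x\|_\infty\le N^{-\delta}\|\x\|_1$ for all $\x$.
\end{enumerate}
Then $n>N^{1-\e}$ or $d>\frac13(\log\log N)^{1/3}$. In particular, $n\ge N^{1-o(1)}$ when $d$ and $\delta$ are fixed.
\end{corollary}

\begin{proof}
Suppose that both conclusions fail. Theorem \ref{thm:main} and \eqref{eqn:small} give $j$ and $\z$ with $\A\z=\A\ee_j$, $z_j=0$ and $\|\z\|_1\le e^{\sqrt{\log N}}$.

In case (a), give $j$ weight $W$ and all other indices weight one. The last display in the proof of Theorem \ref{thm:weighted} becomes $W\le C\|\z\|_1$. In case (b) we have $\Delta(0)=0$, and the signal $\ee_j-\z$ gives $1\le N^{-\delta}(1+\|\z\|_1)$. Both inequalities are false for large $N$.
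\end{proof}

\begin{remark}\label{rem:bah}
Theorem 3.1 of \cite{Bah} is false for unrestricted weights. Applied to the constant-degree expanders of Lemma \ref{lem:expander}, it would give hypothesis (a) of Corollary \ref{cor:rows} with polynomial compression. The gap in its proof is the replacement of $\om_{i'}|z_i|$ by $\om_i|z_i|$, where $i'$ is an earlier index sharing a row with $i$. The indices are ordered by $\om_i|z_i|$, and this does not imply $\om_{i'}\le\om_i$.
\end{remark}

\subsection{Discussion and further consequences}\label{sec:disc}

We first go through the usual choices of weights. In this list $d$ is fixed and $N$ is large.

\begin{itemize}
\item \textbf{Bounded weights.} For fixed $W$ and $s=N^\delta$ with $\delta<1/2$, one binary matrix with $O(W/\delta)$ ones per column and at most $s^2$ rows serves every $\w\in[1,W]^N$ (Lemma \ref{lem:expander}). So the lower bound needs weights that grow with $N$.

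\item \textbf{Weights known in advance.} If $\A$ has the unweighted null space property of order $s$, then $\A\operatorname{diag}(\w)$ has the weighted one, with the same column sparsity. So it is also essential that the matrix is chosen first.

\item \textbf{Polynomially growing weights.} Let $w_i=i^{\alpha/2}$ and $s=N^\alpha$, with $0<\alpha<1$. If $n\le N^{1-3\e}$, apply Theorem \ref{thm:weighted} with $M=\lceil N^{1-\e}\rceil$. For some ordering of the weights, \eqref{eqn:wl1} fails on a signal with one nonzero entry with probability at least $1-N^{-\e}$. An ensemble that must handle every ordering therefore needs $s^{1/\alpha-o(1)}$ rows.

\item \textbf{Prior support estimates.} Let the weights be $1$ on a set of size $M\ge nN^{2\e}$ and $W>\Lambda$ outside it. By Corollary \ref{cor:random}, one nonzero entry outside the set defeats \eqref{eqn:wl1}, for all but an $N^{-\e}$ fraction of the choices of the set and the entry.

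\item \textbf{Unweighted recovery in $\ell_p$.} Hypothesis (b) of Corollary \ref{cor:rows} is the deterministic point query guarantee \cite{NNW}. It follows from the $\ell_p/\ell_1$ guarantee
\[
\|\Delta(\A\x)-\x\|_p\le Ck^{1/p-1}\min_{|\supp|\le k}\|\x-\x_\supp\|_1
\]
whenever $p>1$ and $C$ are fixed and $k\ge N^{\Omega(1)}$. For such $k$, bounded column sparsity permits polynomial compression only at $p=1$.
\end{itemize}

Because Theorem \ref{thm:main} makes no assumption on conditioning, it also applies to data structures. In \emph{halfspace range counting}, $m$ fixed points of $\RR^r$ carry real masses, and a query asks for the total mass in a halfspace. A \emph{linear data structure} with space $n$ and query time $t$ stores $n$ linear forms in the masses. It answers each query exactly by a linear combination of at most $t$ stored values. The values used and their coefficients depend on the query but not on the masses. All coefficients may be arbitrary real numbers.

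Storing every answer gives $t=1$ and $n=O(m^r)$. For simplex queries without subtraction, Chazelle \cite{Cha} proved that short query times require nearly this much space. With subtraction, the general bound from cell sampling for $N$ queries is $t=\Omega(\log(N/m)/\log(n/m))$ (see \cite{DGW}). This is a constant when $N$ is polynomial in $m$ and $n\ge m^{1+\Omega(1)}$. Golovnev et al.\ \cite{GPRW} obtain polynomial query bounds for a specially constructed family of polygons, but for linear space and in the group model, which does not allow arbitrary real coefficients.

\begin{theorem}\label{thm:range}
Fix an integer $r\ge2$ and $0<\delta<1$. For every sufficiently large $m$ there is an explicit set of at most $m$ points in $\RR^r$ on which every linear data structure for halfspace range counting with space at most $m^{r-\delta}$ has query time greater than $\frac16(\log\log m)^{1/3}$.
\end{theorem}

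\begin{proof}
We use graphs of polynomials, as in DeVore's incoherent matrices \cite{DeV}. Let $q=\lfloor m^{\delta/(2r^2)}\rfloor$ and $U=\lfloor m/(rq^r)\rfloor$. Take the $rUq^r\le m$ points
\[
(x,x^2,\dots,x^{r-1},y),\qquad x\in[q],\quad y\in[rUq^{r-1}].
\]
Each $(c_0,\dots,c_{r-1})\in[U]^r$ defines a hyperplane $y=c_0+c_1x+\dots+c_{r-1}x^{r-1}$. This gives $N=U^r$ hyperplanes, with $N\le m^r$ and $N=\Omega(m^{r-\delta/2})$. Each contains exactly $q$ of the points, and any two share at most $r-1$. Let $\mathbf f_1,\dots,\mathbf f_N$ be their incidence vectors.

A hyperplane query is the difference of two halfspace queries. A data structure with query time $t$ therefore gives a $2t$-sparse matrix $\A\in\RR^{n\times N}$ and a matrix $\mathbf P$ with $\mathbf f_j=\mathbf P\col_j$ for all $j$.

With $\e=\delta/(4r)$ we have $nN^\e\le m^{r-3\delta/4}\le N$ for large $m$. By Theorem \ref{thm:main}, some $j$ satisfies $\mathbf f_j=\sum_{i\ne j}z_i\mathbf f_i$ with $\|\z\|_1\le\Lambda(N,2t,\e)$. Taking the inner product with $\mathbf f_j$ gives
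\[
q\le(r-1)\,\Lambda(N,2t,\e).
\]
Since $q\ge N^{\Omega(1)}$, \eqref{eqn:small} forces $2t>\frac13(\log\log N)^{1/3}$. Finally, $N\ge m$ for large $m$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Every real matrix with boundedly many nonzeros per column and polynomial compression has a column that is a combination of the others with coefficients of quasi-polylogarithmic $\ell_1$ norm. Such a matrix cannot serve all polynomially bounded weights, for any decoder. The same fact determines the space exponent of halfspace range counting in constant time in the linear model.

Two questions remain. We do not know whether $\Lambda$ can be made independent of $N$, as it can for graphs. Also, our bound is doubly exponential in a power of $d$, so it does not decide whether some matrix with $O(\log N)$ nonzeros per column and $O(s\log N)$ rows serves all weights.

\section{Appendix}

We prove the perturbation statement used in Lemma \ref{lem:scale}, and then the positive result for bounded weights.

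\begin{lemma}\label{lem:decouple}
Let $V\subseteq\RR^N$ be a subspace and $\supp\subseteq[N]$. Let $\uu^\nu$ be vectors with positive entries such that $u_i^\nu/u_j^\nu\to0$ for all $i\notin\supp$ and $j\in\supp$. Put $V''=\{\mathbf f\in V:\mathbf f_\supp=0\}$. Writing $\Pi$ for orthogonal projection, we have
\[
\Pi(\uu^\nu\circ V)-\Pi(\uu^\nu_\supp\circ V)-\Pi(\uu^\nu\circ V'')\to0 .
\]
\end{lemma}

\begin{proof}
Write $V=V'\oplus V''$. Restriction to $\supp$ is injective on $V'$, so there is a constant $c$ with $\|\mathbf f_{\supp^c}\|_2\le c\|\mathbf f_\supp\|_2$ for all $\mathbf f\in V'$. Hence, uniformly in $\mathbf f\in V'$,
\[
\|\uu^\nu_{\supp^c}\circ\mathbf f\|_2\le o(1)\,\|\uu^\nu_\supp\circ\mathbf f\|_2 .
\]
The spaces $\uu^\nu_\supp\circ V=\uu^\nu_\supp\circ V'$ and $\uu^\nu\circ V''$ are orthogonal, and their sum has dimension $\dim V$. A unit vector $\uu^\nu_\supp\circ\mathbf f'+\uu^\nu\circ\mathbf f''$ of this sum lies within $o(1)$ of $\uu^\nu\circ(\mathbf f'+\mathbf f'')\in\uu^\nu\circ V$. So the sum and $\uu^\nu\circ V$ have the same dimension, and their largest principal angle tends to zero. The difference of their projections therefore tends to zero.
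\end{proof}

\begin{lemma}\label{lem:expander}
Fix $W\ge1$ and $0<\delta<1/2$. Let $s=N^\delta$, $n=\lfloor s^2\rfloor$ and $d=\lceil24W/\delta\rceil$. For large $N$ there is $\A\in\{0,1\}^{n\times N}$, with $d$ ones per column, in which any $k\le2s$ columns together meet at least $(1-\frac1{8W})dk$ rows. It allows $(\w,s,6)$-stable recovery by \eqref{eqn:wl1} for every $\w\in[1,W]^N$.
\end{lemma}

\begin{proof}
The construction is the standard random one. Let $\theta=1/(8W)$. Take $d$ disjoint groups of $\lfloor n/d\rfloor$ rows, and let each column choose one row from each group independently and uniformly. Expose the $dk$ choices of $k\le2s$ given columns in turn. For large $N$, each choice repeats an earlier one with conditional probability at most $4sd/n\le N^{-2\delta/3}$. Since $\theta d\ge3/\delta$, the probability of more than $\theta dk$ repeats is at most $2^{dk}N^{-2k}$. A union bound over the sets of columns proves existence.

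For a matrix with this expansion and $\theta<1/6$, it is shown in \cite[Chapter 13]{FR} that every $\vv\in\ker\A$ and every $\supp$ with $|\supp|\le s$ satisfy
\[
\|\vv_\supp\|_1\le\frac{2\theta}{1-4\theta}\|\vv_{\supp^c}\|_1 .
\]
If $\om(\supp)\le s$, then $|\supp|\le s$, and so $\|\vv_\supp\|_{\om,1}\le W\|\vv_\supp\|_1\le\frac12\|\vv_{\supp^c}\|_{\om,1}$. This is the weighted null space property with $\rho=1/2$.
\end{proof}

\end{document}
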